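\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\def\WAIC{\textsc{waic}}
\def\PCIC{\textsc{pcic}}
\def\TPCIC{\textsc{tpcic}}
\newcommand{\Ep}{\mathbb{E}}
\newcommand{\Vr}{\mathbb{V}}
\newcommand{\Eppos}{\Ep_{\mathrm{pos}}}
\newcommand{\Vpos}{\Vr_{\mathrm{pos}}}
\newcommand{\Pen}{\mathrm{Pen}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\Pr}{\mathbb{P}}

\begin{document}

{\noindent\LARGE A Tail-Corrected Information Criterion\\ for Weighted Inference under Weak Overlap}

\bigskip\noindent
Keywords: equations of state; heavy-tailed weights; posterior covariance; singular models
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
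We determine what the posterior covariance information criterion ({\PCIC}) of Iba and Yano estimates when the importance weights have infinite variance. Suppose that the weights have tail index $\alpha\in(1,2)$ and that the law of an observation stabilises as its weight grows. We prove that the expected penalty is asymptotically only $\alpha-1$ times the optimism of the training error. This factor depends neither on the prior nor on the model, which may be singular, misspecified, non-differentiable or infinite-dimensional. Dividing the penalty by an estimate of the factor gives an asymptotically unbiased criterion that needs one posterior simulation. For regular and singular parametric models, the expected generalisation error, training error and {\PCIC} deviate from the optimal loss in the ratio $(\alpha-1):-1:(\alpha^2-\alpha-1)$. The last term changes sign at the golden ratio. In linear regression of growing dimension under covariate shift, the same relations hold in probability. There, below the golden ratio, {\PCIC} selects the largest candidate model whatever the truth, while the corrected criterion is asymptotically efficient.

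\section{Introduction}

An information criterion adds to the training error an estimate of its optimism, that is, of the expected difference between the generalisation and training errors. For regular models this estimate is a dimension, a trace or a covariance \cite{Akaike,Takeuchi,Efron}. Watanabe's equations of state show that a posterior variance plays the same role in singular models, which leads to the widely applicable information criterion ({\WAIC}; \cite{W10,Wbook}).

When the target population differs from the sampled one, observations receive importance weights. Criteria for this situation have been developed for covariate shift \cite{Shimodaira,Cao} and for causal inference \cite{BKN,BN}. Importance-weighted cross validation \cite{Sugiyama} is also available, at the cost of refitting. Iba and Yano \cite{IY} treated both settings by the posterior covariance information criterion ({\PCIC}), proved that it is asymptotically unbiased in singular models, and later extended it to general loss functions \cite{IY2}.

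However, these bias corrections rest on a linear approximation of the effect of each observation. The theorem of \cite{IY} assumes bounded weights, and that of \cite{IY2} assumes a negligible second-order remainder. In applications the two populations often overlap only weakly. A normal covariate whose variance is more than doubled already gives weights of infinite variance, and so do propensity scores that accumulate near zero. Weighted averages then converge slowly and have stable limits \cite{KT,MW}. To our knowledge, the relation between an information criterion and the optimism has not been determined in this regime.

This study finds that relation. For weights with tail index $\alpha\in(1,2)$, the penalty of {\PCIC} recovers the fraction $\alpha-1$ of the optimism. If the training weights are raised to a power $\lambda\in(\alpha-1,1]$, the fraction is $(\alpha-1)/\lambda$ (Theorem~\ref{thm:main}). We assume nothing about the dimension of the parameter, smoothness in the parameter, the set of optimal parameters, or posterior concentration. The fraction can be estimated from the weights alone, and this yields the \textit{tail-corrected} criterion {\TPCIC}.

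We then show that the missing part of the penalty changes which model is preferred. Theorem~\ref{thm:state} gives the equations of state under weak overlap. They imply that, for $\alpha$ below the golden ratio, the expected {\PCIC} ranks models with the same optimal loss in the reverse of the correct order. Theorem~\ref{thm:lin} establishes the relations in probability for regression of growing dimension, and Corollary~\ref{cor} identifies the exponent $\lambda$ and the dimension that {\PCIC} selects. The conditions are collected in Appendix~\ref{app:cond}, and the proofs are in Appendices~\ref{app:main}--\ref{app:lin}.

\section{Tail-Corrected Information Criterion}\label{sec:main}

This section gives the general results. Two predictive scenarios are treated in \S\ref{sec:app}.

Let $(Y_i,W_i)$, $i=1,\dots,n$, be independent copies of $(Y,W)$, where $Y$ takes values in $\mathcal Y\subset\mathbb R^q$ and $W\ge0$ is an observed weight with $\Ep[W]=1$. The target population is the law of $Y$ reweighted by $W$. Let $h(y\mid\theta)$ be a model, possibly a conditional density of some components of $y$ given the others, and let $\pi$ be a prior probability on a measurable space $\Theta$. Put $\ell_y(\theta)=\log h(y\mid\theta)$. With training weights $V_i=W_i^\lambda$, the quasi-posterior distribution is proportional to
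\[
\exp\Big\{\sum_{i=1}^nV_i\,\ell_{Y_i}(\theta)\Big\}\pi(d\theta).
\]
We write $\Eppos$ and $\Vpos$ for its mean and variance. With an independent copy $(\tilde Y,\tilde W)$, the generalisation and training errors are
\[
G_n=\Ep_{\tilde Y,\tilde W}\big[-\tilde W\log\Eppos[h(\tilde Y\mid\theta)]\big],\qquad
T_n=-\frac1n\sum_{i=1}^nW_i\log\Eppos[h(Y_i\mid\theta)],
\]
and the optimism is $\Delta_n=\Ep[G_n-T_n]$. The criterion of \cite{IY} is
\[
\PCIC=T_n+\Pen_n,\qquad \Pen_n=\frac1n\sum_{i=1}^nW_iV_i\,\Vpos[\ell_{Y_i}(\theta)].
\]
We suppose that $\Pr(W>w)$ is regularly varying with index $-\alpha$, where $1<\alpha<2$, and put
\[
\gamma=(\alpha-1)/\lambda .
\]
This is the tail index of the training weight in the target population.

\textbf{Example.}
If a covariate is $N(0,1)$ in training and $N(0,s^2)$ in testing, then $\alpha=s^2/(s^2-1)$ for $s>1$. Thus $\alpha<2$ when $s>\sqrt2$. Writing $\alpha_*=(1+\sqrt5)/2$, we have $\alpha<\alpha_*$ exactly when $s>\alpha_*$.

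Let $W_{(j)}$ be the $j$th largest weight, and take $j=\lfloor\sqrt n\rfloor$. We use the quantile estimator $\hat\alpha=\log2/\log(W_{(j)}/W_{(2j)})$, of a type familiar in extreme value theory \cite{dHF}. Let $\hat\gamma$ be the point of $[1/n,1]$ nearest to $(\hat\alpha-1)/\lambda$, with $\hat\gamma=1$ if this is undefined. We define
\begin{equation}
\TPCIC=T_n+\Pen_n/\hat\gamma .
\end{equation}

\begin{theorem}\label{thm:main}
Assume (C1) and (C2) in Appendix~\ref{app:cond}, and let $\alpha-1<\lambda\le1$. For every $\epsilon>0$,
\begin{align*}
\Ep[\Pen_n]&=\gamma\Delta_n+o(|\Delta_n|)+O(n^{-1+\epsilon}),\\
\Ep[\TPCIC]&=\Ep[G_n]+o(|\Delta_n|)+O(n^{-1+\epsilon}),
\end{align*}
uniformly over all $(\Theta,h,\pi)$ that satisfy (C1) with the same envelope. If $(\Theta,h,\pi)$ is fixed and satisfies (C3), then $\Delta_n\ge n^{-\gamma-o(1)}$, and hence
\[
\frac{\Ep[\Pen_n]}{\Delta_n}\to\frac{\alpha-1}{\lambda},\qquad
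\frac{\Ep[\TPCIC]-\Ep[G_n]}{\Delta_n}\to0 .
\]
\end{theorem}

Condition (C1) is an envelope and Lipschitz condition in the data, (C2) concerns only the sampling distribution, and (C3) excludes models in which one parameter is best for every observation. The accuracy $o(\Delta_n)$ corresponds to the accuracy $o(1/n)$ in \cite{IY}, where the optimism has order $1/n$.

For parametric models we can also locate $G_n$ and $T_n$ separately. Let $\theta_0$ minimise $-\Ep[W\ell_Y(\theta)]$, let $L_0$ be the minimum, and put
\begin{gather*}
f(y,\theta)=\ell_y(\theta_0)-\ell_y(\theta),\qquad K(\theta)=\Ep[Wf(Y,\theta)],\\
\Phi(y,t)=\max_{\theta}\{-K(\theta)-tf(y,\theta)\}.
\end{gather*}
With the function $a$ of (C2), define
\[
\mu=\Ep\Big[a(Y)\int_0^\infty\Phi(Y,t)\,\alpha t^{-\alpha-1}dt\Big],\qquad r_n=n\Pr(W>n)=n^{1-\alpha+o(1)}.
\]

\begin{theorem}\label{thm:state}
Assume (C1)--(C4) and let $\lambda=1$. Then $0<\mu<\infty$ and
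\begin{align*}
\Ep[G_n]&=L_0+(\alpha-1)\mu r_n+o(r_n),\\
\Ep[T_n]&=L_0-\mu r_n+o(r_n),\\
\Ep[\PCIC]&=L_0+(\alpha^2-\alpha-1)\mu r_n+o(r_n),\\
\Ep[\TPCIC]&=L_0+(\alpha-1)\mu r_n+o(r_n).
\end{align*}
\end{theorem}

Setting $\alpha=2$ formally gives Akaike's ratio $1:-1:1$. For $\alpha<\alpha_*$ the coefficient of {\PCIC} is negative. Of two models with equal $L_0$ and different $\mu$, the expected {\PCIC} then favours the one with the larger expected generalisation error.

\textit{Remark.}
The constant $\mu$ depends on the model only through its set of densities. The prior and the real log canonical threshold do not appear. In a fixed model, the leading terms of Theorem~\ref{thm:state} come from the rare samples that contain a weight of order $n$. When the dimension grows quickly enough, a typical sample contains many influential observations; see Theorem~\ref{thm:lin}.

\textit{Remark.}
The proof in \cite{IY} integrates by parts against a Gaussian process. We integrate by parts in the weight instead. If $F(w)$ is the gain in fit at an observation of weight $w$, the optimism averages $wF(w)$ and the penalty averages $w^2F'(w)$. For bounded increasing Lipschitz $F$ with $F(0)=0$,
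\[
\int_0^\infty w^2F'(w)\,w^{-\alpha-1}dw=(\alpha-1)\int_0^\infty wF(w)\,w^{-\alpha-1}dw .
\]
The identification of $F'$ with a posterior variance is known; see \cite{MS,W10b,IY2} and, for its integrated form, \cite{Kariya}. The main work is to show that large weights dominate the optimism in every model, although the posterior may be multimodal and its rate of concentration is unknown. We do this by exchanging weight between nearby observations (Lemma~\ref{lem:swap}).

\section{Applications}\label{sec:app}

We return to the two scenarios studied in \cite{IY}.

\subsection{Covariate shift adaptation}

Here the weight is a function of a covariate used by the model. Condition (C2) does not cover this case, and we give a separate proof for linear regression.

Let $X\sim N(0,I_d)$ in training. Suppose that the law of its first coordinate is shifted, so that $W=r(X^{(1)})>0$. We assume only that $\Ep[W]=1$ and that $\Pr(W>w)$ is regularly varying with index $-\alpha\in(-2,-1)$, as in the example of \S\ref{sec:main}. The response is $\theta_0^\top X+\varepsilon$, where $\varepsilon\sim N(0,\sigma_n^2)$ is independent of $X$ and $\sigma_n\to1$. We fit $N(\theta^\top X,1)$ with the flat prior, and let
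\begin{equation}\label{eq:range}
n^{1/\alpha}\le d=o(n).
\end{equation}
Let $L_0$ be the test loss of $\theta_0$, and put $\tau=n\Ep[V]/d$ and $\mu_n=\frac12\Ep[WV/(V+\tau)]$.

\begin{theorem}\label{thm:lin}
Let $0\le\lambda\le1$.
\begin{enumerate}
\item[(i)] We have $G_n-L_0=(d/n)^{\min\{1,\alpha/\lambda-1\}+o_P(1)}$. If $\lambda<\alpha/2$, then $G_n-L_0$ has exact order $d/n$ in probability.
\item[(ii)] If $\lambda>\alpha-1$, then $\mu_n=(d/n)^{\gamma+o(1)}$ and, in probability,
\[
\frac{(G_n-L_0,\ T_n-L_0,\ \Pen_n)}{\mu_n}\to
\begin{cases}(\gamma,\ -1,\ \gamma(1+\gamma)),&\lambda=1,\\ (0,\ -1-\gamma,\ \gamma(1+\gamma)),&\lambda<1.\end{cases}
\]
In particular, $\Pen_n/(G_n-T_n)\to\gamma$ and $\TPCIC=G_n+o_P(\mu_n)$.
\item[(iii)] If $\lambda\le\alpha-1$, then $T_n-L_0$ and $\Pen_n$ are $O_P((d/n)^{1-\epsilon})$ for every $\epsilon>0$.
\end{enumerate}
\end{theorem}

In the next statement, each selection occurs with probability tending to one.

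\begin{corollary}\label{cor}
(a) Choose $\lambda$ from a finite grid in $[0,1]$ that contains $0$ and $1$, and whose largest point $\lambda'$ below $1$ exceeds $\alpha/2$. Then {\PCIC} selects $\hat\lambda=1$ if $\alpha<\alpha_*$ and $\hat\lambda=\lambda'$ if $\alpha>\alpha_*$. The resulting excess error $G_n-L_0$ is larger than that of $\lambda=0$ by the diverging factor $(n/d)^{2-\alpha/\hat\lambda+o_P(1)}$. For any fixed $c>1$, the minimiser of $T_n+c\,\Pen_n/\hat\gamma$ has excess error $O_P(d/n)$.

(b) Let $\lambda=1$, and let the response be $\sum_{k\ge1}\theta_{0k}X^{(k)}$ plus standard normal noise, with $\sum_k\theta_{0k}^2<\infty$. Choose among a fixed number of models that use the first $d_1,\dots,d_l$ covariates, where each $d_j$ satisfies \eqref{eq:range} and $d_{j+1}\ge2d_j$. If $\alpha<\alpha_*$, then {\PCIC} selects $d_l$, whatever the coefficients. For every $\alpha\in(1,2)$, the choice $\hat d$ of {\TPCIC} satisfies
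\[
\frac{G_n(\hat d)-L_\infty}{\min_jG_n(d_j)-L_\infty}\to1\quad\text{in probability},
\]
where $L_\infty$ is the test loss of the true density.
\end{corollary}

The margin $c>1$ is used in (a) because, for $\alpha-1<\lambda<1$, the excess error has smaller order than the optimism. The behaviour in (b) is that of a penalty below the minimal one in the sense of \cite{BM}. The proof also shows that {\PCIC} differs by $O_P(d/n)$ from the weighted training loss of the least squares fit plus the empirical sandwich trace. Thus the statements about {\PCIC} hold equally for this plug-in form of Shimodaira's criterion \cite{Shimodaira}.

\subsection{Causal inference}

Let $Y=(X,Y^{(1)})$ consist of the covariates of a marginal structural model and a potential outcome. Let the treatment indicator $A$ be independent of $Y$ given confounders $Z$, with known propensity score $e=\Pr(A=1\mid Z)>0$. Then $W=A/e$. Untreated units have weight zero, so their unobserved outcomes are never used.

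Suppose that the conditional density of $e$ at $u$, given $Y=y$, is asymptotic to $c\,a(y)u^{\kappa-1}$ as $uM(y)\to0$. Here $0<\kappa<1$, and $a$ and $M$ are as in Appendix~\ref{app:cond}. The conditional density of $W$ is then asymptotic to $c\,a(y)w^{-\kappa-2}$, so (C2) holds with $\alpha=1+\kappa$. Under inverse probability weighting, {\PCIC} therefore recovers the fraction $\kappa$ of the optimism.

For instance, let $e\sim\mathrm{Beta}(1/2,1/2)$ and $Y^{(1)}=g_0(X)+e+\varepsilon$. Here $X$, $e$ and $\varepsilon\sim N(0,1)$ are independent, and $X$ and $g_0$ are bounded. Bayes' formula gives (C2) with $\kappa=1/2$ and $M(y)=C\exp|y^{(1)}|$. Any working model $N(g_\theta(x),1)$ whose regression functions are uniformly bounded and uniformly Lipschitz satisfies (C1). This includes ReLU networks with bounded parameters, correctly specified or not. For all such models satisfying (C3), the penalty of {\PCIC} has to be doubled.

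\section{Conclusion}

Under weak overlap, the posterior covariance still determines the optimism, through a factor fixed by the tail of the weights. Omitting the factor can reverse the ranking of models, and including it requires no further posterior simulation.

Our results assume known weights. When the weight is a function of the covariates in the model, we have proved the law only for linear regression. Estimated weights, and singular models under such a shift, remain open.

\appendix
\section*{Appendix}

\section{Conditions for the theorems}\label{app:cond}

\textbf{Conditions}: The function $h$ is jointly measurable, and $1<\alpha<2$.
\begin{enumerate}
\item[(C1)] There is an envelope $M:\mathcal Y\to[1,\infty)$, with all moments of $M(Y)$ finite, such that for all $y,y',\theta$,
\[
|y|\le M(y),\quad|\ell_y(\theta)|\le M(y),\quad|\ell_y(\theta)-\ell_{y'}(\theta)|\le\{M(y)+M(y')\}|y-y'|.
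\]
\item[(C2)] Given $Y=y$, the weight has a density $p(w\mid y)$ on $w\ge M(y)$. There are a function $p(w)$, regularly varying with index $-\alpha-1$, and a function $a$ with $1/M\le a\le M$ and $\Ep[a(Y)]=1$, such that
\[
\lim_{R\to\infty}\ \sup_{y}\ \sup_{w\ge RM(y)}\Big|\frac{p(w\mid y)}{a(y)p(w)}-1\Big|=0 .
\]
\item[(C3)] With $h^*(y)$ the $\pi$-essential supremum of $h(y\mid\cdot)$, we have
\[
\sup_\theta\Ep[h(Y\mid\theta)/h^*(Y)]<1.
\]
\item[(C4)] The space $\Theta$ is compact and metric, each $\ell_y$ is continuous, and $\pi$ has full support. For some $c_1$ and all small $x$, we have $\pi(K\le x)\ge x^{c_1}$. Moreover $|f(y,\theta)|\le M(y)K(\theta)^{1/2}$, and the class $\{f(\cdot,\theta)/K(\theta)^{1/2}:K(\theta)>0\}$ has a finite uniform entropy integral for the envelope $M$ \cite[\S2.14]{VW}.
\end{enumerate}

\textbf{Discussions on conditions}:
\begin{enumerate}
\item[(C1)] No continuity in $\theta$ is required. The observation may have discrete components, and the log-likelihood may be unbounded in $y$.
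\item[(C2)] The measure $a(y)\Pr(Y\in dy)$ is the limiting law of an observation with a large weight. The condition is a stronger, density form of Assumptions 1 and 2(ii) in \cite{MW}. It requires the weight to depend on something besides $Y$, such as a confounder that the model omits.
\item[(C3)] For a continuous model on a compact space with a prior of full support, this fails only if a single $\theta$ maximises $h(y\mid\cdot)$ for almost every $y$.
\item[(C4)] This is used only in Theorem~\ref{thm:state}, and it allows singular models. In the standard form of \cite{IY,Wbook}, $f/K^{1/2}$ is, up to sign, an analytic function of a coordinate on a compact set. The last requirement holds when $M$ bounds that function and its gradient.
\end{enumerate}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We first express the penalty and a leave-one-out optimism as integrals of one function against two kernels. We next show that small weights are negligible, and compare the kernels. The remaining steps restore the sample size $n$, bound the optimism from below, and treat $\hat\gamma$. We take $\epsilon<1$ and $n$ large. Except in the fifth step, all constants and $o(1)$ terms depend only on the law of $(Y,W)$ and on $M,\lambda,\epsilon$.

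\textbf{The first step: two kernels}.
Let $p_V(v\mid y)$ be the conditional density of $V$, and put
\[
B(y,v)=\Ep[W1\{V>v\}\mid Y=y],\qquad b(v)=\int_{v^{1/\lambda}}^\infty wp(w)\,dw .
\]
The function $b$ is regularly varying with index $-\gamma$. By (C2) and Karamata's theorem \cite{BGT}, uniformly as $v/M(y)\to\infty$,
\begin{equation}\label{eq:tail}
\begin{gathered}
B(y,v)\sim a(y)b(v),\qquad v^{1+1/\lambda}p_V(v\mid y)\sim\gamma\,a(y)b(v),\\
\Pr(V>v\mid y)\sim(\lambda/\alpha)\,v\,p_V(v\mid y).
\end{gathered}
\end{equation}
Splitting at $w=RM(y)$, for a large constant $R$, also gives $\Ep[W\mid y]\le CM(y)$. Hence $\Ep[VM(Y)]<\infty$.

For a bounded function $u$ on $\Theta$, let $\Ep^u$, $\Vr^u$ and $\Cov^u$ refer to the distribution proportional to $\exp\{u+\sum_{j<n}V_j\ell_{Y_j}\}d\pi$. Define
\[
\psi(y,v)=\Ep\log\Ep^0[e^{v\ell_y}],\qquad\varphi(y,v)=\partial_v^2\psi(y,v)=\Ep\,\Vr^{v\ell_y}[\ell_y]\ge0 .
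\]
By exchangeability, $\Ep[\Pen_n]=\Ep[P(Y)]$ and $D_n:=\Ep[G_{n-1}-T_n]=\Ep[D(Y)]$, where
\begin{align}
P(y)&=\Ep[WV\varphi(y,V)\mid y],\nonumber\\
D(y)&=\Ep[W\{\psi(y,V+1)-\psi(y,V)-\psi(y,1)\}\mid y]\label{eq:D}\\
&=\int_0^\infty\varphi(y,v)k(y,v)\,dv,\qquad k(y,v)=\int_0^{\min(1,v)}B(y,v-t)\,dt.\nonumber
\end{align}
For $v\ge1$ we have $B(y,v)\le k(y,v)\le B(y,v-1)$.

For every sample, $\Vr^{v\ell_y}[\ell_y]$ is at most $M(y)^2$. It is the derivative of $\Ep^{v\ell_y}[\ell_y]$, so its integral over $v$ is at most $2M(y)$. Splitting at $v=RM(y)$ and using \eqref{eq:tail}, we obtain, whatever the first $n-1$ observations,
\begin{equation}\label{eq:crude}
\Ep_{W\mid y}\big[WV\,\Vr^{V\ell_y}[\ell_y]\big]\le CM(y)^4 .
\end{equation}
In particular $P(y)\le CM(y)^4$. Also $D(y)\le2M(y)\Ep[W\mid y]\le CM(y)^2$.

\textbf{The second step: exchange of weights}.
For a small $\eta>0$, put
\[
m=n^\eta,\qquad J=m^{8/(1-\gamma)},\qquad\rho=J^{-2-1/\lambda}.
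\]
Then $Jb(J)=m^{8+o(1)}$. By \eqref{eq:tail} and $a\ge1/M$,
\begin{equation}\label{eq:rho}
p_V(v\mid y)\ge\rho\qquad\text{if }M(y)\le m\text{ and }J\le v\le3J .
\end{equation}
Partition $\{M\le m\}\subset[-m,m]^q$ into at most $C(Jm^2)^q$ cells of diameter at most $1/(Jm)$. Let $\mathcal Y_n$ be the union of the cells $A$ with $n\rho\Pr(Y\in A)\ge1$. Then
\[
\Pr(Y\notin\mathcal Y_n)\le C(Jm^2)^q/(n\rho)+\Pr(M(Y)>m).
\]
We fix $\eta<1/10$ so small that this is $O(n^{-1+\epsilon/4})$. H\"older's inequality gives
\begin{equation}\label{eq:bad}
\Ep[M(Y)^4;Y\notin\mathcal Y_n]=O(n^{-1+\epsilon}).
\end{equation}

\begin{lemma}\label{lem:swap}
Let $y\in\mathcal Y_n$ and $v,v'\in[0,J]$. For all non-random functions $u$ and $g$ on $\Theta$, with $u$ bounded and $|g|\le m$,
\[
\Ep\,\Vr^{u+v\ell_y}[g]\le4e^4\,\Ep\,\Vr^{u+v'\ell_y}[g]+n^{-10}.
\]
\end{lemma}

\begin{proof}
Let $A$ be the cell of $y$. For $0\le s\le J$, consider the measure
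\[
\nu_s(dy',dx)=\rho\,1\{y'\in A\}\,1\{J+s\le x\le2J+s\}\Pr(Y\in dy')\,dx .
\]
By \eqref{eq:rho}, it has a density $\chi_s\in[0,1]$ with respect to the law of $(Y,V)$. Put $N_s=\sum_{j<n}\chi_s(Y_j,V_j)$. Its mean $\bar N=(n-1)\rho J\Pr(Y\in A)\ge J/2$ does not depend on $s$. By Chernoff's bound, $N_s\in[\bar N/2,2\bar N]$ except with probability $2e^{-J/16}$.

By exchangeability, $\Ep[N_{v'}\Vr^{u+v\ell_y}[g]]$ equals $n-1$ times the integral, against $\nu_0(dy',dx)$, of the expected variance of $g$ under the exponent
\[
u+v\ell_y+(x+v')\ell_{y'}+\sum_{j\le n-2}V_j\ell_{Y_j}.
\]
Interchanging $v$ and $v'$ changes this exponent by $(v'-v)(\ell_y-\ell_{y'})$, which is at most $2$ in absolute value by (C1). The normalised density thus changes by a factor of at most $e^4$. So does the variance, being the minimum over $c$ of the mean of $(g-c)^2$. Therefore
\[
\Ep\big[N_{v'}\Vr^{u+v\ell_y}[g]\big]\le e^4\,\Ep\big[N_v\Vr^{u+v'\ell_y}[g]\big].
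\]
Now use $N_{v'}\ge\bar N/2$ and $N_v\le2\bar N$. The exceptional events contribute $O(nm^2e^{-J/16})=o(n^{-10})$.
\end{proof}

Put $\varphi^*(y)=\sup_{0\le v\le J}\varphi(y,v)$. For $y\in\mathcal Y_n$ and $J/2\le v\le J$, we have $k(y,v)\ge b(J)/(2m)$, and the lemma gives $\varphi(y,v)\ge\{\varphi^*(y)-n^{-10}\}/(4e^4)$. Integrating over this range in \eqref{eq:D} yields
\begin{equation}\label{eq:star}
\varphi^*(y)\le m^{-6}D(y)+n^{-10},\qquad y\in\mathcal Y_n .
\end{equation}

\textbf{The third step: comparing the kernels}.
Let $y\in\mathcal Y_n$. The range $v\le m^2$ contributes at most $Cm^3\varphi^*(y)\le Cm^{-3}D(y)+n^{-9}$ to each of $P(y)$ and $D(y)$. For $v>m^2$ we have $v/M(y)\ge m$. By \eqref{eq:tail}, the kernel $v^{1+1/\lambda}p_V(v\mid y)$ of $P(y)$ is then uniformly $\{\gamma+o(1)\}k(y,v)$. Outside $\mathcal Y_n$ we use the bounds of the first step and \eqref{eq:bad}. This proves
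\begin{equation}\label{eq:core}
\Ep[\Pen_n]=\{\gamma+o(1)\}D_n+O(n^{-1+\epsilon}).
\end{equation}
The same argument gives two relations needed in Appendix~\ref{app:state}:
\begin{equation}\label{eq:gibbs}
\begin{split}
\Ep\int_0^\infty\varphi(Y,v)B(Y,v)\,dv&=\{1+o(1)\}D_n+O(n^{-1+\epsilon}),\\
\Ep\Big[W\int_0^1\varphi(Y,v)\,dv\Big]&=o(D_n)+O(n^{-1+\epsilon}).
\end{split}
\end{equation}

\textbf{The fourth step: from $G_{n-1}$ to $G_n$}.
Adding an observation $y$ with training weight $V$ changes the log predictive density at $\tilde y$ by
\[
\int_0^1\!\!\int_0^V\Cov^{t\ell_{\tilde y}+v\ell_y}[\ell_{\tilde y},\ell_y]\,dv\,dt ,
\]
and this change is at most $2M(\tilde y)$ in absolute value. By \eqref{eq:bad} and $\Pr(V>n)\le1/n$, the cases $\tilde y\notin\mathcal Y_n$, $y\notin\mathcal Y_n$ and $V>n$ contribute $O(n^{-1+\epsilon})$ to $\Ep[G_n-G_{n-1}]$. For $y,\tilde y\in\mathcal Y_n$ and $t\in[0,1]$, it remains to bound
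\[
\int_0^n\Pr(V>v\mid y)\,\Ep\Big[z\,\Vr^{t\ell_{\tilde y}+v\ell_y}[\ell_{\tilde y}]+z^{-1}\Vr^{t\ell_{\tilde y}+v\ell_y}[\ell_y]\Big]dv ,
\]
where $z=z(v)>0$ is arbitrary. We take $z=1$ for $v\le m^2$ and $z=m/v$ for $v>m^2$.

By Lemma~\ref{lem:swap}, the range $v\le m^2$ contributes at most $Cm^2\{\varphi^*(\tilde y)+\varphi^*(y)+n^{-10}\}$.

For $v>m^2$, the lemma with $u=v\ell_y$ bounds the second expected variance by $C\varphi(y,v)+n^{-10}$. Since $W\ge V$ when $V\ge1$, we have $v\Pr(V>v\mid y)\le k(y,v)$. The second term therefore contributes at most $CD(y)/m+n^{-8}$.

For the first term, \eqref{eq:tail} gives $\Pr(V>v\mid y)/v\le Cp_V(v\mid y)$. After averaging over $y$, its contribution is at most $Cm\Ep[\Xi]$, where
\[
\Xi=\Vr^{t\ell_{\tilde y}+V_n\ell_{Y_n}}[\ell_{\tilde y}]\le m^2
\]
is symmetric in the $n$ observations. Let $I_j=1\{Y_j\in\mathcal Y_n,V_j\le J\}$. Since $\Ep[I_j]\to1$, the average of the $I_j$ exceeds $1/2$ except with exponentially small probability. Symmetry and the lemma give
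\[
\Ep[\Xi]\le2\Ep[\Xi I_n]+n^{-10}\le C\{\varphi^*(\tilde y)+n^{-10}\}.
\]

We average these bounds over $y$, and over $\tilde y$ with the weight $\tilde W$. For the terms with $\varphi^*(\tilde y)$ we use $\Ep[\tilde W\mid\tilde y]\le Cm$, and for the others $\Ep[\tilde W]=1$. By \eqref{eq:star},
\[
|\Delta_n-D_n|=|\Ep[G_n-G_{n-1}]|\le CD_n/m+O(n^{-1+\epsilon}).
\]
Together with \eqref{eq:core}, this proves the first assertion.

\textbf{The fifth step: a lower bound on the optimism}.
Assume (C3), and write the supremum there as $1-c_0$. Let $v_n=n\log n$. Since $\psi(y,\cdot)$ is convex and vanishes at zero, \eqref{eq:D} gives
\[
D(y)\ge B(y,v_n)\{\psi(y,v_n)/v_n-\psi(y,1)\}\ge0 .
\]
The posterior density with respect to $\pi$ is at least $\exp\{-2\sum_jV_jM(Y_j)\}$. Hence
\[
\frac{\psi(y,v_n)}{v_n}\ge\frac1{v_n}\log\int h(y\mid\theta)^{v_n}\pi(d\theta)-\frac{2\Ep[VM(Y)]}{\log n}.
\]
The right side tends to $\log h^*(y)$, boundedly on $\{M\le R\}$. Further,
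\[
\log h^*(y)-\psi(y,1)\ge1-\Ep\,\Ep^0[h(y\mid\theta)]/h^*(y).
\]
The last expression lies in $[0,1]$, and its mean over $y$ is at least $c_0$. Choose $R$ with $\Pr(M(Y)>R)\le c_0/2$. On $\{M\le R\}$ we have $B(y,v_n)\ge b(v_n)/(2R)$. Thus $D_n\ge c\,b(n\log n)=n^{-\gamma+o(1)}$. Taking $\epsilon<1-\gamma$ gives the same bound for $\Delta_n$.

\textbf{The sixth step: estimating $\gamma$}.
Splitting according to whether $M(Y)\le\sqrt w$ shows that $\Pr(W>w)\sim\int_w^\infty p$, which is regularly varying with index $-\alpha$. Choose $u_n$ with $n\Pr(W>u_n)\sim j=\lfloor\sqrt n\rfloor$, put $u_n'=2^{-1/\alpha}u_n$, and fix $x>1$. Apply Chernoff's bound to the numbers of $W_1,\dots,W_{n-1}$ that exceed $x^{\pm1}u_n$ and $x^{\pm1}u'_n$. Outside an event of probability $O(e^{-c\sqrt n})$ determined by these weights, $W_{(j)}/u_n$ and $W_{(2j)}/u_n'$ lie in $[1/x,x]$, whatever $W_n$ is. Then $\hat\gamma$ is arbitrarily close to $\gamma$ if $x$ is close to one.

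By symmetry, $\Ep[\Pen_n/\hat\gamma]=\Ep[W_nV_n\Vpos[\ell_{Y_n}]/\hat\gamma]$. By \eqref{eq:crude} and $\hat\gamma\ge1/n$, the exceptional event contributes $O(ne^{-c\sqrt n})$. Therefore
\[
\Ep[\Pen_n/\hat\gamma]=\{1/\gamma+o(1)\}\Ep[\Pen_n]+O(1/n),
\]
and the remaining assertions follow. \qed

\section{Proof of Theorem \ref{thm:state}}\label{app:state}

We use the single big jump principle for heavy-tailed sums \cite{FKZ} to evaluate two posterior means, and then apply the results of Appendix~\ref{app:main}.

By (C1) and (C4), $0\le\Phi(y,t)\le\min\{t^2M(y)^2/4,\,2tM(y)\}$, so $\mu<\infty$. If $\mu=0$, then $f(y,\cdot)\ge0$ for almost every $y$, which contradicts (C3). Put $K_n(\theta)=n^{-1}\sum_iW_if(Y_i,\theta)$. We claim that
\begin{equation}\label{eq:claim}
\Ep\,\Eppos[K]=(\alpha-1)\mu r_n+o(r_n),\qquad\Ep\,\Eppos[K_n]=-\mu r_n+o(r_n).
\end{equation}
Fix $\delta>0$, and let $N$ be the number of weights above $\delta n$. By (C2) and Karamata's theorem, for large $x$,
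\begin{equation}\label{eq:mom}
\begin{split}
\Ep[W^2M(Y)^2;W\le x]&\le Cx^2\Pr(W>x),\\
\Ep[WM(Y);W>x]&\le Cx\Pr(W>x).
\end{split}
\end{equation}

\textbf{The first step: no large weight}.
Let $\xi$ be the supremum, over $K(\theta)>0$, of
\[
K(\theta)^{-1/2}\Big|\frac1n\sum_iW_i1\{W_i\le\delta n\}f(Y_i,\theta)-K(\theta)\Big| .
\]
For a class with envelope $F$ and finite uniform entropy integral, the expected squared supremum of the centred sample means is at most $C\Ep[F^2]/n$ \cite[Theorem 2.14.1]{VW}. Multiplying the class and its envelope by $w1\{w\le\delta n\}$ does not increase that integral. Thus \eqref{eq:mom} gives
\[
\Ep[\xi^2]\le\frac Cn\Ep[W^2M^2;W\le\delta n]+2\Ep[WM;W>\delta n]^2\le\{C\delta^{2-\alpha}+o(1)\}r_n .
\]
On $\{N=0\}$ we have $|K_n-K|\le K/2+\xi^2/2$. The relative entropy of the posterior with respect to the prior is non-negative, so (C4) yields
\[
n\Eppos[K_n]\le-\log\int e^{-nK_n}d\pi\le n\xi^2/2+3/2+c_1\log n .
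\]
It follows that $\Eppos[K]+|\Eppos[K_n]|\le C(\xi^2+n^{-1}\log n)$. Hence $\{N=0\}$ contributes at most $\{C\delta^{2-\alpha}+o(1)\}r_n$ in absolute value to each mean in \eqref{eq:claim}.

\textbf{The second step: at least one large weight}.
We have $K\le C$ and $|K_n|\le2n^{-1}\sum_iW_iM(Y_i)$. By independence and \eqref{eq:mom}, both $\Pr(N\ge2)$ and $\Ep[W_1M(Y_1);N\ge2]$ are $O(r_n^2)$. So $\{N\ge2\}$ is negligible.

On $\{N=1\}$, we may take the last weight to be the large one and multiply by $n$. Condition on $(Y_n,W_n)=(y,nt)$, with $t>\delta$. The other weights are at most $\delta n$ with probability tending to one. By the uniform law of large numbers, $K_n\to K+tf(y,\cdot)$ uniformly in probability. Since $\pi$ has full support, the posterior concentrates near the minimisers of this limit.

The convex function $\Phi(y,\cdot)$ is differentiable at almost every $t$. At such a $t$, every minimiser satisfies $-f=\partial_t\Phi$, because it gives a supporting line of $\Phi$. Consequently
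\[
\Eppos[K_n]\to-\Phi(y,t),\qquad\Eppos[K]\to t\,\partial_t\Phi(y,t)-\Phi(y,t).
\]
By uniform integrability the conditional means converge too, and they are bounded by $C(1+t)M(y)$.

The set $\{M(y)>\sqrt n\}$ contributes $o(r_n)$, since $M$ has all moments. On its complement, the density of $t$, multiplied by $n/r_n$, is
\[
n^2p(nt\mid y)/r_n\to a(y)\,\alpha t^{-\alpha-1}.
\]
By Potter's bound \cite{BGT}, it is at most $C_\delta M(y)t^{-\alpha'-1}$ on $t>\delta$, for some $\alpha'>1$. We apply dominated convergence and then let $\delta\to0$. The bounds on $\Phi$ justify the integration by parts
\[
\int_0^\infty t\,\partial_t\Phi\;t^{-\alpha-1}dt=\alpha\int_0^\infty\Phi\;t^{-\alpha-1}dt,
\]
and \eqref{eq:claim} follows.

\textbf{The third step: the predictive errors}.
By exchangeability,
\[
-\Ep[W\partial_v\psi(Y,0)]=L_0+\Ep\,\Ep^0[K],\qquad-\Ep[W\partial_v\psi(Y,W)]=L_0+\Ep\,\Eppos[K_n].
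\]
The difference of the left sides is the first integral in \eqref{eq:gibbs}. Take $\epsilon<2-\alpha$. Since $r_{n-1}\sim r_n$, \eqref{eq:claim} gives $D_n=\alpha\mu r_n+o(r_n)$. Next, $0\le\psi(y,1)-\partial_v\psi(y,0)\le\int_0^1\varphi(y,v)dv$. The second line of \eqref{eq:gibbs} therefore gives
\[
\Ep[G_{n-1}]=-\Ep[W\psi(Y,1)]=L_0+(\alpha-1)\mu r_n+o(r_n).
\]
This is the first expansion. The second follows from $\Ep[T_n]=\Ep[G_{n-1}]-D_n$, and the last two from Theorem~\ref{thm:main}. \qed

\section{Proofs of Theorem \ref{thm:lin} and Corollary \ref{cor}}\label{app:lin}

We use the leave-one-out method for high-dimensional regression, as in \cite{EK}. Inequalities below hold with probability tending to one. The symbol $\sim$ means that a ratio tends to one in probability, uniformly in $i$.

Put $S=\sum_iV_iX_iX_i^\top$ and $u_i=V_iS^{-1}X_i$. The posterior is $N(\theta_0+\delta,S^{-1})$, where $\delta=\sum_iu_i\varepsilon_i$. Let $\Omega=\sum_iu_iu_i^\top$, and let $S_i,\delta_i,\Omega_i$ be the same objects computed without observation $i$. Define the leverage $\hat H_i=X_i^\top u_i$ and the deleted residual $e_i=\varepsilon_i-X_i^\top\delta_i$. By the Sherman--Morrison formula, $\delta-\delta_i=u_ie_i$, and the fitted residual is $(1-\hat H_i)e_i$. Finally, put
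\[
H=V/(V+\tau),\qquad H_i=V_i/(V_i+\tau),\qquad\rho_n=(n/d)\Ep[H^2].
\]
Dominated convergence gives $\rho_n\to0$. Also $\rho_n\ge cd/n$, so \eqref{eq:range} gives $d\rho_n\ge cn^{2/\alpha-1}$.

\textbf{The first step: the design}.
Write $X_i=(x_i,Z_i)$, where $Z_i\in\mathbb R^{d-1}$ is independent of the weights. We use three standard Gaussian estimates \cite[Chapters 4--6]{Ver}, conditionally on the $x_i$, which satisfy $\max_ix_i^2\le3\log n$.
\begin{itemize}
\item For numbers $c_i\ge0$, the norm of $\sum_ic_i(Z_iZ_i^\top-I)$ is $O_P\{(d\sum_ic_i^2)^{1/2}+d\max_ic_i\}$.
\item A matrix formed from $o(d)$ prescribed rows $Z_i^\top$ has smallest singular value at least $\sqrt d/2$.
\item If $A_i\succeq0$ is independent of $Z_i$, then simultaneously for all $i$,
\begin{equation}\label{eq:quad}
\big|(X_i^\top A_iX_i)^{1/2}-(\tr A_i)^{1/2}\big|\le C(\|A_i\|\log n)^{1/2}.
\end{equation}
\end{itemize}
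Suppose that $0\le c_n(x)\le1+r(x)$, that $\sup c_n=o(n/d)$, and that $c_n\to c$ pointwise. The first estimate implies, in operator norm,
\begin{equation}\label{eq:cov}
\frac1n\sum_ic_n(x_i)X_iX_i^\top=\operatorname{diag}\big(\Ep[c(x)x^2],\Ep[c(x)],\dots,\Ep[c(x)]\big)+o_P(1).
\end{equation}
Indeed, the first entry obeys the law of large numbers, since $\Ep[Wx^2]<\infty$. The rest of the first row has conditional second moment at most $dn^{-2}\sum_ic_n(x_i)^2x_i^2=o_P(1)$.

Fix $\beta\in(1/\alpha,1)$ and put $\mathcal H=\{i:V_i>\tau^\beta\}$. Then $|\mathcal H|=o_P(d)$. Formula \eqref{eq:cov} applies to $S'=\sum_{i\notin\mathcal H}V_iX_iX_i^\top$. Deleting one term changes $S'$ by $O(\tau^\beta d)=o(n)$ in norm. Thus $S,S_i\succeq cnI$, and all but $o(d)$ eigenvalues of $S_i$ are $\sim n\Ep[V]$. By \eqref{eq:quad}, $X_i^\top S_i^{-1}X_i\sim1/\tau$ and $X_i^\top S_i^{-2}X_i\sim1/(d\tau^2)$. The Sherman--Morrison formula now gives
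\begin{equation}\label{eq:lev}
\hat H_i\sim H_i,\qquad1-\hat H_i\sim1-H_i,\qquad|u_i|^2\sim H_i^2/d,\qquad\tr\Omega\sim\rho_n .
\end{equation}
The last relation uses Chebyshev's inequality and $n\Ep[H^2]\to\infty$.

We next show that $\|\Omega\|\le C/d$, by bounding the map $z\mapsto\sum_iu_iz_i$. On vectors supported outside $\mathcal H$, its squared norm is at most $\tau\|S^{-1}\|\le C/d$. If $z$ is supported on $\mathcal H$, its image minimises
\[
\sum_{i\in\mathcal H}V_i(z_i-X_i^\top\theta)^2+\theta^\top S'\theta .
\]
By the second Gaussian estimate, some $\theta$ with $|\theta|^2\le4|z|^2/d$ makes the first sum vanish. Since $cnI\preceq S'\preceq CnI$, the minimiser has squared norm at most $C|z|^2/d$. The same proof gives $\|\Omega_i\|\le C/d$ for all $i$.

The identity $\delta-\delta_i=u_ie_i$ implies
\[
|(\tr\Omega)^{1/2}-(\tr\Omega_i)^{1/2}|\le|u_i|\{1+(X_i^\top\Omega_iX_i)^{1/2}\}.
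\]
Combining this with \eqref{eq:quad}, \eqref{eq:lev} and $d\rho_n/\log n\to\infty$, we get
\begin{equation}\label{eq:loo}
X_i^\top\Omega_iX_i\sim\rho_n .
\end{equation}

\textbf{The second step: the test error and the deleted residuals}.
Given the design, $\delta$ is $N(0,\sigma_n^2\Omega)$, and $\|\Omega\|=o(\tr\Omega)$. Hence $|\delta|^2\sim\rho_n$, and the square of its first coordinate is $o_P(\rho_n)$. With $s=\tilde X^\top S^{-1}\tilde X\le C|\tilde X|^2/n$,
\begin{equation}\label{eq:G}
G_n-L_0=\frac12\Ep_{\tilde X}\Big[\tilde W\Big\{\log(1+s)-\frac{\sigma_n^2s}{1+s}+\frac{(\tilde X^\top\delta)^2}{1+s}\Big\}\Big]\sim\frac{\rho_n}2 .
\end{equation}
Here the first two terms sum to $O(s^2+|\sigma_n^2-1|s)$, and removing the last denominator costs $O(|\delta|^2d/n)$.

We claim that $n^{-1}\sum_iW_i(X_i^\top\delta_i)^2\sim\rho_n$. Fix $R$. By \eqref{eq:loo}, the terms with $W_i>R$ have conditional mean $\{\Ep[W;W>R]+o_P(1)\}\rho_n$. For the other terms, $X_i^\top\delta_i=X_i^\top\delta-\hat H_ie_i$ with $\hat H_i=O(1/\tau)$. By \eqref{eq:cov} and $\tau^{-2}=o(\rho_n)$, they sum to $\{\Ep[W;W\le R]+o_P(1)\}\rho_n$. Letting $R\to\infty$ proves the claim.

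The sum $n^{-1}\sum_iW_i\varepsilon_iX_i^\top\delta_i$ is a quadratic form in the noise with zero diagonal. By \eqref{eq:loo}, its conditional second moment is at most $C\rho_nn^{-2}\sum_iW_i^2$. For $1<\alpha'<\alpha$, we have $\sum_iW_i^2\le(\sum_iW_i^{\alpha'})^{2/\alpha'}=O_P(n^{2/\alpha'})$. Since $\rho_n\ge cn^{1/\alpha-1}$, taking $\alpha'$ near $\alpha$ shows that the sum is $o_P(\rho_n)$. Therefore
\begin{equation}\label{eq:cv}
\frac1n\sum_iW_i(e_i^2-\varepsilon_i^2)\sim\rho_n .
\end{equation}

\textbf{The third step: the training error and the penalty}.
Let $s_i=X_i^\top S^{-1}X_i\le2/\tau$, so that $V_is_i=\hat H_i$. The predictive variance at $X_i$ is $1+s_i$. The posterior variance of the $i$th log-likelihood is $(1-\hat H_i)^2e_i^2s_i+s_i^2/2$. Hence
\begin{align*}
T_n-L_0&=\frac1{2n}\sum_iW_i(1-\hat H_i)^2e_i^2-\frac{\sigma_n^2}2+\frac{\log2\pi}{2n}\sum_i(W_i-1)+O_P(1/\tau),\\
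\Pen_n&=\frac1n\sum_iW_i\hat H_i(1-\hat H_i)^2e_i^2+O_P(1/\tau).
\end{align*}
The last sum is the empirical sandwich trace mentioned in \S\ref{sec:app}.

Let $g(H)$ be $2H-H^2$ or $H(1-H)^2$. By \eqref{eq:lev} and \eqref{eq:loo}, replacing $(\hat H_i,e_i)$ by $(H_i,\varepsilon_i)$ changes $n^{-1}\sum_iW_ig(\hat H_i)e_i^2$ by $o_P(\mu_n)$. For independent centred variables, $\Ep|\sum_i\zeta_i|^{\alpha'}\le2\sum_i\Ep|\zeta_i|^{\alpha'}$ \cite{vBE}. So the averages of $W_i$, $W_i\varepsilon_i^2$ and $W_ig(H_i)\varepsilon_i^2$ differ from their means by $O_P(n^{1/\alpha'-1})$. By \eqref{eq:range}, this is $O_P(\tau^{-1+\epsilon})$ for $\alpha'$ near $\alpha$. With \eqref{eq:cv}, we obtain
\begin{equation}\label{eq:final}
\begin{split}
T_n-L_0&=\tfrac12\rho_n-\tfrac12\Ep[W(2H-H^2)]+o_P(\mu_n+\rho_n)+O_P(\tau^{-1+\epsilon}),\\
\Pen_n&=\Ep[WH(1-H)^2]+o_P(\mu_n)+O_P(\tau^{-1+\epsilon}).
\end{split}
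\end{equation}

The tail index of $V$ is $\alpha/\lambda$. Thus $\rho_n=\tau^{-\min\{1,\alpha/\lambda-1\}+o(1)}$, and $\rho_n$ has exact order $1/\tau$ if $\lambda<\alpha/2$. With \eqref{eq:G}, this proves (i). If $\lambda\le\alpha-1$, then $\Ep[WH]\le\tau^{-1+\epsilon}\Ep[WV^{1-\epsilon}]=O(\tau^{-1+\epsilon})$, which proves (iii).

Let $\lambda>\alpha-1$. The function $\bar b(v)=\Ep[W;V>v]$ is regularly varying with index $-\gamma\in(-1,0)$. For $g_j(x)=x/(1+x)^{j+1}$, Karamata's theorem and Potter's bound give
\[
\Ep[WH(1-H)^j]=\int_0^\infty g_j'(x)\bar b(\tau x)\,dx\sim\bar b(\tau)\,\frac{\gamma\,\Gamma(1-\gamma)\Gamma(j+\gamma)}{j!}.
\]
For $j=0,1,2$, these are asymptotic to $2\mu_n$, $2\gamma\mu_n$ and $\gamma(1+\gamma)\mu_n$. If $\lambda=1$, then $\rho_n=\Ep[WH(1-H)]\sim2\gamma\mu_n$. If $\lambda<1$, then $\rho_n=o(\mu_n)$, because $\alpha/\lambda-1>\gamma$. Substitution in \eqref{eq:G} and \eqref{eq:final} gives the limits in (ii). The statement on {\TPCIC} follows since $\hat\alpha\to\alpha$ in probability, by the quantile argument in the sixth step of Appendix~\ref{app:main}. \qed

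\begin{proof}[Proof of Corollary \ref{cor}]
(a) For $\lambda>\alpha-1$, the order of $\mu_n$ increases strictly with $\lambda$, and it dominates the terms in (iii). The limit of $(\PCIC-L_0)/\mu_n$ is $\gamma^2-1<0$ for $\lambda<1$, and $\alpha^2-\alpha-1$ for $\lambda=1$. This determines $\hat\lambda$, and (i) gives its excess error. For $T_n+c\,\Pen_n/\hat\gamma$, the corresponding limits are $(c-1)(1+\gamma)$ and $c\alpha-1$. Both are positive, so the minimiser satisfies $\lambda\le\alpha-1<\alpha/2$, and (i) applies.

(b) The omitted covariates act as independent Gaussian noise. Hence Theorem~\ref{thm:lin} applies to each candidate, with $\sigma_n^2=1+\sum_{k>d}\theta_{0k}^2$, and $L_0(d)\ge L_\infty$ is non-increasing in $d$. We have
\[
\PCIC(d)=L_0(d)+\{\alpha^2-\alpha-1+o_P(1)\}\mu_n(d).
\]
By regular variation, $\liminf\mu_n(d_l)/\mu_n(d_j)\ge2^{\alpha-1}$ for $j<l$. Thus $d_l$ is selected when $\alpha<\alpha_*$. Finally, (ii) gives $\TPCIC(d_j)-L_\infty=\{1+o_P(1)\}\{G_n(d_j)-L_\infty\}$ for each $j$, which proves the last assertion.
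\end{proof}

\end{document}
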